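# The Worst-Case Gap Between the Projected Eigenvalue Bound and the Basic Semidefinite Relaxation of the Quadratic Assignment Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Anstreicher represented the projected eigenvalue bound for the symmetric Quadratic Assignment Problem (QAP) by a specially constructed semidefinite program (SDP). We show that the correspondence extends, with a sublinear error, to the basic SDP relaxation of Zhao, Karisch, Rendl and Wolkowicz. It also extends to every strengthening of that relaxation by convex constraints valid for orthogonal matrices with unit row and column sums. For a homogeneous problem of order $n$, each of these bounds exceeds the projected eigenvalue bound by at most $41n^{1/3}$ times the product of the spectral spreads of the data matrices. The exponent $1/3$ is best possible. The bounds are equal if one data matrix is walk-regular with constant row sums. A linear term in the objective adds at most its range to the error. Relaxations that impose sign or zero constraints on the lifted matrix are not covered, and can gain an amount linear in $n$.

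**Keywords:** Quadratic Assignment Problem, Eigenvalue Bounds, Semidefinite Programming, Orthogonal Dilation.

## 1 Introduction

Given symmetric $n\times n$ matrices $A$ and $B$, $n\ge2$, and an arbitrary $n\times n$ matrix $C$, the Koopmans-Beckmann Quadratic Assignment Problem is

$$\mathrm{QAP}(A,B,C):\qquad \min\ f(X)=\operatorname{tr}(AXB+C)X^T\quad\text{s.t.}\quad X\in\Pi,$$

where $\Pi$ is the set of permutation matrices. When $C=0$ the problem is called homogeneous, and we drop $C$ from the notation. This paper compares two lower bounds for QAP:

- the projected eigenvalue bound PB of Hadley, Rendl and Wolkowicz [10], which costs two spectral decompositions and one linear assignment problem;
- the basic semidefinite bound SB of Zhao, Karisch, Rendl and Wolkowicz [14], whose matrix variable has order $n^2$.

The first link between bounds of these two types is due to Anstreicher and Wolkowicz [4], who proved that the eigenvalue bound of [8] is the value of an SDP. Anstreicher [2] extended this to PB. After a transformation of the data, PB is the value of a semidefinite program $\mathrm{SDP}^+$ plus that of a linear assignment problem. However, $\mathrm{SDP}^+$ makes no use of the equations $X_{ij}^2=X_{ij}$, and one of its constraints excludes every lifted permutation matrix. It is observed in [2] that $\mathrm{SDP}^+$ resembles SB, and that PB and SB agree on several test problems.

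Later comparisons order the bounds. The convex quadratic programming bound QPB of Anstreicher and Brixius [3] dominates PB. Brosch and de Klerk [5] prove that a semidefinite bound dominates QPB, and that PB = QPB for a family of problems on toric grids. Chen and Xia [7] recently showed that exact minimization of $f$ over the orthogonal matrices with unit row sums is NP-hard, even when $C=0$. We are not aware of an earlier result that determines how far SB can lie above PB.

We determine the order of this difference. Let $\sigma(\cdot)$ denote the largest eigenvalue minus the smallest. For every homogeneous problem we prove that

$$\mathrm{PB}(A,B)\le \mathrm{SB}(A,B)\le \mathrm{HB}(A,B)\le \mathrm{PB}(A,B)+41\,n^{1/3}\sigma(A)\sigma(B).\tag{1}$$

The "hull bound" HB is obtained from SB by replacing the semidefinite description of the orthogonality and assignment constraints with their exact convex hull. The exponent $1/3$ cannot be lowered, even for SB. By comparison, $\mathrm{QAP}-\mathrm{PB}$ has order $n\,\sigma(A)\sigma(B)$ for random sign matrices. The constant in (1) is not optimized, and the estimate is informative only for large $n$.

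Section 2 defines the bounds and expresses them in terms of random matrices. Section 3 proves the main theorem, which allows $C\neq0$. The error there is independent of $n$ when one matrix has a bounded number of distinct eigenvalues, and vanishes when one matrix is walk-regular, in both cases apart from the range of the linear term. As a consequence, HB can take the place of $\mathrm{SDP}^+$ in the representation of [2], up to the stated error. Section 4 shows that the error terms are of the right size, and that the theorem cannot include the sign and zero constraints used in the stronger relaxations of [13] and [14].

**Notation.** We write $e$ for a vector of ones, $E=ee^T$, $s(A)=e^TAe$, and $A\bullet B=\operatorname{tr}AB^T$. The Kronecker and entrywise products are $\otimes$ and $\circ$. The spectral, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The set of orthogonal matrices is $\mathcal O$, and $\mathcal E=\{X: Xe=X^Te=e\}$. A nonnegative member of $\mathcal E$ is called doubly stochastic. The eigenvalues of $A$ form the vector $\lambda(A)$, and $\langle x,y\rangle_-=\min_\pi\sum_i x_iy_{\pi(i)}$, the minimum being over permutations. We put

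$$\mathrm{LAP}(D)=\min_{X\in\Pi}D\bullet X,\qquad \omega(D)=\max_{X\in\Pi}D\bullet X-\mathrm{LAP}(D).$$

Expectation is denoted by $\mathbb E$. The name of a problem also stands for its optimal value.

## 2 Eigenvalue and Semidefinite Bounds for QAP

Let $N=n-1$, and fix an $n\times N$ matrix $V$ with $V^TV=I$ and $V^Te=0$. For any $n\times n$ matrix $X$ let $\hat X=V^TXV$. As in [10], each $X\in\mathcal E$ equals $E/n+V\hat XV^T$, and is orthogonal exactly when $\hat X$ is. Substitution gives, for $X\in\mathcal E$,

$$f(X)=\operatorname{tr}\hat A\hat X\hat B\hat X^T+D\bullet X-\frac{s(A)s(B)}{n^2},\qquad D=C+\frac2nAEB.\tag{2}$$

The first term has minimum $\langle\lambda(\hat A),\lambda(\hat B)\rangle_-$ over orthogonal $\hat X$ [8]. The projected eigenvalue bound is

$$\mathrm{PB}(A,B,C)=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\mathrm{LAP}(D)-\frac{s(A)s(B)}{n^2}.$$

Semidefinite relaxations replace $X$ and $\mathbf{vec}(X)\mathbf{vec}(X)^T$ by variables $M$ and $Y$. Partition $Y$ into $n\times n$ blocks. Let $\operatorname{bdiag}(Y)$ be the sum of the diagonal blocks, and $\operatorname{odiag}(Y)$ the matrix of traces of the blocks. Let $F\,\mathbf{vec}(X)=e$ denote the $2n$ equations defining $\mathcal E$. The basic relaxation of [14] can be written as follows; see [2, Section 3].

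$$\begin{array}{lll}\mathrm{SB}(A,B,C):&\min&(B\otimes A)\bullet Y+C\bullet M\\ &\text{s.t.}&\operatorname{bdiag}(Y)=\operatorname{odiag}(Y)=I,\quad Y\bullet F^TF=2n\\ &&Y\succeq\mathbf{vec}(M)\mathbf{vec}(M)^T\\ &&\operatorname{diag}(Y)=\mathbf{vec}(M).\end{array}$$

The program $\mathrm{SDP}^+(A,B)$ results from setting $C=0$ and replacing the last constraint by $M=E/n$.

**Proposition 2.1** [2, Lemma 3.5] *Let $A'=A-(AE+EA)/n$. Then $e$ is an eigenvector of $A'$, $V^TA'V=\hat A$, $\mathrm{SDP}^+(A',B)=\mathrm{PB}(A',B)$, and*

$$\mathrm{PB}(A,B,C)=\mathrm{SDP}^+(A',B)+\mathrm{LAP}(D).$$

All constraints of SB except the last hold on the compact convex set

$$\mathcal H=\operatorname{conv}\{(X,\mathbf{vec}(X)\mathbf{vec}(X)^T): X\in\mathcal O\cap\mathcal E\}.$$

We define the hull bound by using this set itself:

$$\begin{array}{lll}\mathrm{HB}(A,B,C):&\min&(B\otimes A)\bullet Y+C\bullet M\\ &\text{s.t.}&(M,Y)\in\mathcal H,\quad \operatorname{diag}(Y)=\mathbf{vec}(M).\end{array}$$

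The points of $\mathcal H$ are the first and second moments of random matrices in $\mathcal O\cap\mathcal E$. Thus HB is the least value of $\mathbb Ef(X)$ over random $X\in\mathcal O\cap\mathcal E$ such that

$$\mathbb E[X\circ X]=\mathbb EX.\tag{3}$$

The next lemma gives a similar description of SB. The ordering of the bounds is by a standard argument; compare [3] and [5].

**Lemma 2.2** *Each feasible pair $(M,Y)$ of SB consists of the first and second moments of a random $X\in\mathcal E$ that satisfies (3) and $\mathbb EXX^T=\mathbb EX^TX=I$. The matrix $M$ is doubly stochastic, and $\mathrm{PB}\le\mathrm{SB}\le\mathrm{HB}\le\mathrm{QAP}$.*

*Proof:* Let $\mathbf{vec}(X)$ be Gaussian with mean $m=\mathbf{vec}(M)$ and covariance $Y-mm^T$. The constraints on diag, bdiag and odiag give (3) and $\mathbb EXX^T=\mathbb EX^TX=I$. Since $e^Tm=\operatorname{tr}Y=n$,

$$\mathbb E\|F\,\mathbf{vec}(X)-e\|^2=2n-4e^Tm+2n=0.$$

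Hence $X\in\mathcal E$ almost surely, and (3) shows that $M$ is doubly stochastic.

We also have $\mathbb E\hat X\hat X^T=\mathbb E\hat X^T\hat X=I$. If $u_i$ and $z_j$ are orthonormal eigenvectors of $\hat A$ and $\hat B$, the numbers $\mathbb E(u_i^T\hat Xz_j)^2$ therefore form a doubly stochastic matrix. Birkhoff's theorem gives $\mathbb E\operatorname{tr}\hat A\hat X\hat B\hat X^T\ge\langle\lambda(\hat A),\lambda(\hat B)\rangle_-$ and $D\bullet M\ge\mathrm{LAP}(D)$. By (2), $\mathrm{PB}\le\mathrm{SB}$. The other inequalities follow from inclusions of feasible sets. □

An upper bound on HB applies to many relaxations at once. One may add to SB any convex constraints valid on $\mathcal H$, with or without auxiliary variables, and the value remains at most HB. Examples are the constraints of Burer and Park [6], and any level of the moment hierarchy for $\mathcal O\cap\mathcal E$. The exact orthogonal relaxation studied in [7] is at most HB as well. So is $\mathrm{QPB}(A,B)$, because by [5, Lemma 2.5] it is dominated by the weakening of SB in which (3) is replaced by $\mathbb EX\ge0$.

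## 3 The Convex Hull Relaxation

Our aim is to construct a random $X\in\mathcal O\cap\mathcal E$ that satisfies (3) exactly and nearly minimizes the first term of (2). We first show that a mean of low rank can be prescribed at small cost. We then find a set $\mathcal M$ of matrices such that any mean in $\mathcal M$ can be prescribed with $\mathbb E[X\circ X]$ again in $\mathcal M$. Iterating and averaging yields (3).

Let $k$ be the smaller of the numbers of distinct eigenvalues of $\hat A$ and $\hat B$. Assume for now that $\sigma(\hat A)\sigma(\hat B)>0$, and put

$$G=\frac{\hat A-\lambda_{\min}(\hat A)I}{\sigma(\hat A)},\qquad H=\frac{\lambda_{\max}(\hat B)I-\hat B}{\sigma(\hat B)}.$$

Their eigenvalues $\alpha_1\ge\dots\ge\alpha_N$ and $\beta_1\ge\dots\ge\beta_N$ lie in $[0,1]$. For $X\in\mathcal O\cap\mathcal E$ define the loss

$$\ell(X)=\sum_{i=1}^N\alpha_i\beta_i-\operatorname{tr}G\hat XH\hat X^T.$$

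Then $0\le\ell(X)\le N$, and the value $0$ is attained. Adding a multiple of $I$ to $\hat A$ or $\hat B$ changes the first term of (2) by a constant on $\mathcal O\cap\mathcal E$. Hence

$$\operatorname{tr}\hat A\hat X\hat B\hat X^T=\langle\lambda(\hat A),\lambda(\hat B)\rangle_-+\sigma(\hat A)\sigma(\hat B)\,\ell(X).\tag{4}$$

Fix an integer $K\ge1$, and set

$$r=16(K+3),\qquad \delta=\begin{cases}0&\text{if }K\ge k,\\ N/(2K^2)&\text{otherwise,}\end{cases}\qquad L=2r+14+\delta.$$

The first lemma divides the eigenvalues into $K$ groups.

**Lemma 3.1** *Let $a_1\ge\dots\ge a_h$ and $b_1\ge\dots\ge b_h$ lie in $[0,1]$. There is a partition of $\{1,\dots,h\}$ into at most $K$ nonempty sets $I_p$ for which*

$$Q:=\sum_{t=1}^ha_tb_t-\sum_p\frac1{|I_p|}\Big(\sum_{t\in I_p}a_t\Big)\Big(\sum_{t\in I_p}b_t\Big)\le\frac h{2K^2}.$$

*If one of the sequences takes at most $K$ values, the partition can be chosen with $Q=0$.*

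*Proof:* The numbers $\phi_t=(t-1)/h+(1-a_t)+(1-b_t)$ increase with $t$ and lie in $[0,3)$. Let $I_p=\{t:3(p-1)/K\le\phi_t<3p/K\}$, and discard empty sets. Each $I_p$ is an interval. Suppose that it has $m$ elements, and that $a$ and $b$ have ranges $\Delta_a$ and $\Delta_b$ on it. Then

$$\frac{m-1}h+\Delta_a+\Delta_b\le\frac3K.$$

The contribution of $I_p$ to $Q$ is $m$ times the covariance of $a$ and $b$ on $I_p$. This is zero if $m=1$. A standard deviation is at most half the range, so for $m\ge2$ the contribution is at most

$$\frac m4\Delta_a\Delta_b\le\frac h2\cdot\frac{m-1}h\,\Delta_a\Delta_b\le\frac h{2K^3},$$

by the arithmetic-geometric mean inequality. Summing over $p$ proves the first claim. For the second, use the level sets of the sequence in question. □

Recall that a Haar-distributed orthogonal matrix $O$ of order $m$ has the same law as $-O$. For symmetric $S$ and vectors $u,z$ it satisfies

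$$\mathbb E\,OSO^T=\frac{\operatorname{tr}S}mI,\qquad \mathbb E(u^TOz)^2=\frac{\|u\|^2\|z\|^2}m.\tag{5}$$

To prescribe the mean of $X$ we randomize Halmos's orthogonal dilation of a contraction [11].

**Lemma 3.2** *Assume that $N\ge2r+15$. Let $W\in\mathcal E$ satisfy $\|\hat W\|\le1$ and $\operatorname{rank}\hat W\le r$. Then there is a random $X\in\mathcal O\cap\mathcal E$ such that*

1. *$\mathbb EX=W$ and $\mathbb E\ell(X)\le L$;*
2. *the matrix $S=\mathbb E[X\circ X]-W\circ W$ has entries in $[0,1/8]$, and $\|S\|_*\le K+3$.*

*Proof:* Choose $d\in\{2r,\dots,2r+7\}$ so that $N-d=8h$ for an integer $h\ge1$, and put $r'=d-r\ge r$. Write $\hat W=P_1TR_1^T$, where $P_1$ and $R_1$ have $r$ and $r'$ orthonormal columns, and $T$ is $r\times r'$ with $\|T\|\le1$. Extend $P_1$ and $R_1$ to $N\times d$ matrices $P=(P_1,P_2)$ and $R=(R_1,R_2)$ with orthonormal columns. For independent Haar matrices $\Omega_1,\Omega_2$ of orders $r,r'$, let

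$$\Theta=\begin{pmatrix}I&0\\0&\Omega_2\end{pmatrix}\begin{pmatrix}T&(I-TT^T)^{1/2}\\(I-T^TT)^{1/2}&-T^T\end{pmatrix}\begin{pmatrix}I&0\\0&\Omega_1\end{pmatrix}.$$

The identity $T(I-T^TT)^{1/2}=(I-TT^T)^{1/2}T$ shows that $\Theta$ is orthogonal.

Let $u_1,\dots,u_{8h}$ be orthonormal eigenvectors of the compression of $G$ to the orthogonal complement of the range of $P$, in order of decreasing eigenvalue. Define $z_1,\dots,z_{8h}$ in the same way from $H$ and $R$. Put $a_t=\alpha_{d+8t}$ and $b_t=\beta_{d+8t}$ for $1\le t\le h$. Cauchy interlacing gives

$$u_i^TGu_i\ge\alpha_{d+i}\ge a_{\lceil i/8\rceil},\qquad z_i^THz_i\ge\beta_{d+i}\ge b_{\lceil i/8\rceil}.\tag{6}$$

By Lemma 3.1 there is a partition $\{I_p\}$ for $a$ and $b$ with $8Q\le\delta$. Let $U_p$ and $Z_p$ have as columns the $u_i$ and $z_i$ with $\lceil i/8\rceil\in I_p$. Each has $m_p=8|I_p|$ columns. Take further independent Haar matrices $O_p$ of order $m_p$, and define

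$$\hat X=P\Theta R^T+\sum_pU_pO_pZ_p^T,\qquad X=E/n+V\hat XV^T.\tag{7}$$

Then $X\in\mathcal O\cap\mathcal E$ and $\mathbb EX=W$.

The summands of $\hat X$ are independent, and all but the first have mean zero. Cross terms therefore vanish from $\mathbb E\operatorname{tr}G\hat XH\hat X^T$. The first summand contributes a nonnegative amount, since $G,H\succeq0$. From (5) and (6),

$$\mathbb E\operatorname{tr}G\hat XH\hat X^T\ge\sum_p\frac{\operatorname{tr}(U_p^TGU_p)\operatorname{tr}(Z_p^THZ_p)}{m_p}\ge8\sum_{t=1}^ha_tb_t-8Q.$$

For $i\ge d+8$ we have $\alpha_i\beta_i\le a_tb_t$, where $t=\lfloor(i-d)/8\rfloor$. Consequently $\sum_i\alpha_i\beta_i\le d+7+8\sum_ta_tb_t$, and $\mathbb E\ell(X)\le d+7+8Q\le L$. This proves part 1.

For a matrix $U$ with $N$ rows, let $U[i]$ be the $i$th row of $VU$, written as a column. The difference $X_{ij}-W_{ij}$ is a sum of three terms from the random blocks of $\Theta$, and one term for each $p$. These terms have mean zero. They are also uncorrelated, because for any two of them a sign change of a suitable Haar matrix negates exactly one. Since $S_{ij}$ is the variance of $X_{ij}$, (5) gives

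$$\begin{aligned}S_{ij}={}&\frac{\|(I-TT^T)^{1/2}P_1[i]\|^2\,\|R_2[j]\|^2}r+\frac{\|P_2[i]\|^2\,\|(I-T^TT)^{1/2}R_1[j]\|^2}{r'}\\ &+\frac{\|T\|_F^2\,\|P_2[i]\|^2\,\|R_2[j]\|^2}{rr'}+\sum_p\frac{\|U_p[i]\|^2\,\|Z_p[j]\|^2}{m_p}.\end{aligned}\tag{8}$$

Now $r,r',m_p\ge8$ and $\|T\|_F^2\le r$, so

$$S_{ij}\le\frac18\Big(\|P[i]\|^2+\sum_p\|U_p[i]\|^2\Big)\Big(\|R[j]\|^2+\sum_p\|Z_p[j]\|^2\Big)\le\frac18.$$

The last step holds because each factor in parentheses is the squared norm of a row of $V$.

Every term of (8) is a function of $i$ times a function of $j$, so $\operatorname{rank}S\le K+3$. Moreover $S$ is nonnegative and is bounded entrywise by the doubly stochastic matrix $\mathbb E[X\circ X]$, so $\|S\|\le1$. It follows that $\|S\|_*\le K+3$. □

Lemma 3.2 cannot be iterated directly, since $W\circ W$ may have much larger rank than $W$. We therefore control the nuclear norm. Let $\nu=4(K+3)=r/4$, and define

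$$\mathcal M=\{M\text{ doubly stochastic}:\ M_{ij}\le1/4\text{ for all }i,j,\quad \|M\|_*\le\nu\}.$$

**Lemma 3.3** *Assume that $N\ge2r+15$. For every $M\in\mathcal M$ there is a random $X\in\mathcal O\cap\mathcal E$ with $\mathbb EX=M$, $\mathbb E\ell(X)\le L$, and $\mathbb E[X\circ X]\in\mathcal M$.*

*Proof:* Take a singular value decomposition $\hat M=\sum_{l=1}^N\theta_lx_ly_l^T$. Then $0\le\theta_l\le1$ and $\sum_l\theta_l\le\nu$. The vector with components $\min\{1,4\theta_l\}$ lies in the polytope $\{\xi\in[0,1]^N:e^T\xi\le r\}$, whose vertices are integral. It is therefore the mean of a random $\xi\in\{0,1\}^N$ with at most $r$ ones. Set

$$\hat W=\sum_l\xi_l\max\{\theta_l,1/4\}\,x_ly_l^T,\qquad W=E/n+V\hat WV^T.$$

Then $\mathbb EW=M$, and each of the finitely many values of $W$ satisfies the hypotheses of Lemma 3.2. Given $W$, draw $X$ as in that lemma, and let $S$ be the corresponding matrix of variances. We obtain $\mathbb EX=M$ and $\mathbb E\ell(X)\le L$. With $\Delta=W-M$,

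$$M':=\mathbb E[X\circ X]=M\circ M+\mathbb E[\Delta\circ\Delta]+\mathbb ES.\tag{9}$$

The matrix $M'$ is doubly stochastic because $X$ is orthogonal.

The coefficient of $x_ly_l^T$ in $\hat\Delta$ is zero if $\theta_l\ge1/4$. Otherwise it is $\xi_l/4-\theta_l$, which has absolute value at most $1/4$ and second moment $\theta_l/4-\theta_l^2$. Hence $\|\Delta\|\le1/4$ and $\mathbb E\|\Delta\|_F^2\le\nu/4$. By (9),

$$M'_{ij}\le\frac1{16}+\frac1{16}+\frac18=\frac14.$$

It remains to bound $\|M'\|_*$, for which we use a standard estimate for entrywise products (see [12, Chapter 5]). Each row of $M$ has Euclidean norm at most $1/2$. For unit vectors $x$ and $y$, it follows that

$$\|M\circ xy^T\|_*=\|\operatorname{Diag}(x)M\operatorname{Diag}(y)\|_*\le\|\operatorname{Diag}(x)M\|_F\,\|\operatorname{Diag}(y)\|_F\le\frac12.$$

Summing over a singular value decomposition of $M$ gives $\|M\circ M\|_*\le\nu/2$. The nuclear norm of a matrix is at most the sum of the absolute values of its entries, so $\|\mathbb E[\Delta\circ\Delta]\|_*\le\mathbb E\|\Delta\|_F^2\le\nu/4$. Finally $\|\mathbb ES\|_*\le K+3=\nu/4$. Adding the three estimates gives $\|M'\|_*\le\nu$. □

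Extending the terminology of [9] for graphs, we call a symmetric matrix *walk-regular* if it has constant row sums and each of its powers has a constant diagonal. This holds whenever the matrix has a transitive automorphism group. Symmetric circulants and the Hamming distance matrix of a hypercube are examples. We can now prove the main result.

**Theorem 3.4** *Let $A$ and $B$ be symmetric, let $C$ be arbitrary, and let $D$ be as in (2). Then*

$$\mathrm{PB}(A,B,C)\le\mathrm{SB}(A,B,C)\le\mathrm{HB}(A,B,C)\le\mathrm{PB}(A,B,C)+\gamma\,\sigma(\hat A)\sigma(\hat B)+\omega(D)$$

*for each of the following choices of $\gamma$:*

1. *$\gamma=40n^{1/3}$;*
2. *$\gamma=32k+110$, where $k$ is the smaller of the numbers of distinct eigenvalues of $\hat A$ and $\hat B$;*
3. *$\gamma=0$, provided that $A$ or $B$ is walk-regular.*

*Proof:* By Lemma 2.2 only the last inequality is at issue. If $\sigma(\hat A)\sigma(\hat B)=0$, the first term of (2) is constant on $\mathcal O\cap\mathcal E$, and $X=I$ proves the claim. Otherwise it suffices to find a random $X\in\mathcal O\cap\mathcal E$ that satisfies (3) and $\mathbb E\ell(X)\le\gamma$. Indeed $\mathbb EX$ is then doubly stochastic, so $D\bullet\mathbb EX\le\mathrm{LAP}(D)+\omega(D)$, and (2) and (4) give the result.

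We first achieve $\mathbb E\ell(X)\le L=32K+110+\delta$, for any $K\ge1$. If $N\le2r+14$, take $X=I$. Otherwise start from $M_0=E/n\in\mathcal M$ and apply Lemma 3.3 repeatedly. This gives matrices $M_t\in\mathcal M$ and random $X_t\in\mathcal O\cap\mathcal E$ with

$$\mathbb EX_t=M_t,\qquad\mathbb E[X_t\circ X_t]=M_{t+1},\qquad\mathbb E\ell(X_t)\le L\qquad(t\ge0).$$

We average as in the Krylov-Bogolyubov construction of invariant measures. Let $(\bar M_j,\bar Y_j)\in\mathcal H$ be the average of the moment pairs of $X_0,\dots,X_{j-1}$. By telescoping,

$$\operatorname{diag}(\bar Y_j)-\mathbf{vec}(\bar M_j)=\frac1j\,\mathbf{vec}(M_j-M_0)\longrightarrow0.$$

Since $\mathcal H$ is compact, a subsequence converges to a feasible pair of HB. The expected loss is an affine function of the moment pair, so it is at most $L$ at the limit.

Taking $K=k$ proves part 2. For part 1 let $y=(n/32)^{1/3}$ and $K=\lceil y\rceil$. Then $\delta\le16y$, and

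$$L\le48y+142\le16n^{1/3}+142.$$

This is at most $40n^{1/3}$ when $n\ge216$. For $n<216$ we use $X=I$, which has $\ell(I)<n<36n^{1/3}$.

For part 3 we may assume, after transposing $X$ if necessary, that $B$ is walk-regular. Let $Z_p$ be orthonormal bases of the eigenspaces of $\hat B$, of dimensions $m_p$. Each projection $VZ_pZ_p^TV^T$ is a polynomial in $B$, or such a polynomial minus $E/n$. Its diagonal is therefore constant, which means that $\|Z_p[j]\|^2=m_p/n$ for all $j$.

Pair the eigenvalues of $\hat A$ with those of $\hat B$ in opposite order, and let $U_p$ consist of the orthonormal eigenvectors of $\hat A$ paired with $Z_p$. With independent Haar matrices $O_p$, put $\hat X=\sum_pU_pO_pZ_p^T$ and $X=E/n+V\hat XV^T$. Then $\ell(X)=0$ and $\mathbb EX=E/n$. By (5),

$$\mathbb EX_{ij}^2=\frac1{n^2}+\frac1n\sum_p\|U_p[i]\|^2=\frac1{n^2}+\frac1n\Big(1-\frac1n\Big)=\frac1n,$$

so (3) holds. □

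**Corollary 3.5** *Let $\gamma$ be as in Theorem 3.4.*

1. *For every $C$, with $A'$ as in Proposition 2.1,*
$$\mathrm{PB}(A,B,C)\le\mathrm{HB}(A',B)+\mathrm{LAP}(D)\le\mathrm{PB}(A,B,C)+\gamma\,\sigma(\hat A)\sigma(\hat B).$$
2. *If $C=0$, then $\omega(D)\le\frac4n\|V^TAe\|\,\|V^TBe\|\le\sigma(A)\sigma(B)$, and (1) holds.*
3. *If $A$ or $B$ is walk-regular, then $\mathrm{PB}(A,B)=\mathrm{SB}(A,B)=\mathrm{HB}(A,B)$.*

*Proof:* If $C=0$ and $X\in\Pi$, then $D\bullet X$ equals $\frac2n(V^TAe)^T\hat X(V^TBe)$ plus a constant. This gives the first estimate of part 2. For the second, note that $V^TAe=V^T(A-cI)e$ for every $c$. Taking for $c$ the midpoint of the spectrum gives $\|V^TAe\|\le\sqrt n\,\sigma(A)/2$, and likewise for $B$. Since $\sigma(\hat A)\le\sigma(A)$ and $\sigma(\hat B)\le\sigma(B)$, (1) follows.

In particular the term $\omega$ vanishes for a homogeneous problem in which one matrix has constant row sums. This proves part 3. It also proves part 1, on applying Theorem 3.4 to $(A',B)$ and using Proposition 2.1. The same $\gamma$ is available there, because $V^TA'V=\hat A$, and because for walk-regular $A$ each power of $A'$ differs from that of $A$ by a multiple of $E$. □

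Part 1 is the extension of Proposition 2.1 from $\mathrm{SDP}^+$ to HB, and hence to every bound between PB and HB. Part 3 gives a structural condition for ties of the kind noticed in [2]. It also strengthens the equality PB = QPB for toric grids in [5, Proposition 3.5].

## 4 Worst-Case and Random Instances

To show that Theorem 3.4 has the correct order we need an upper estimate for PB.

**Lemma 4.1** $\mathrm{PB}(A,B,C)\le\langle\lambda(A),\lambda(B)\rangle_-+\mathrm{LAP}(C)+8\|A\|\,\|B\|.$

*Proof:* Let $x_i,\hat x_i,y_i,\hat y_i$ be the eigenvalues of $A,\hat A,-B,-\hat B$, each in decreasing order. The two minimal products are $-\sum_ix_iy_i$ and $-\sum_i\hat x_i\hat y_i$. Interlacing gives $\sum_{i<n}|x_i-\hat x_i|\le2\|A\|$ and $\sum_{i<n}|y_i-\hat y_i|\le2\|B\|$. Allowing also for the term $x_ny_n$, the minimal products differ by at most $5\|A\|\|B\|$. Finally $\mathrm{LAP}(D)\le\mathrm{LAP}(C)+2\|A\|\|B\|$ and $|s(A)s(B)|/n^2\le\|A\|\|B\|$. □

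Our examples are weighted perfect matchings. Let $n=2h$, and let $K$ be an integer with $1\le K\le h^{1/3}$. Divide $\{1,\dots,h\}$ into classes numbered $1,\dots,K$, each of size at most $2h/K$. Put $w_i=1+c/K$ for $i$ in class $c$, and define

$$A=\operatorname{Diag}(w)\otimes J,\qquad J=\begin{pmatrix}0&1\\1&0\end{pmatrix}.\tag{10}$$

This matrix is nonnegative with zero diagonal. Its eigenvalues are $\pm w_i$, so $\|A\|\le2$ and $\sigma(\hat A)\le\sigma(A)\le4$. By interlacing, $\hat A$ has fewer than $4K$ distinct eigenvalues.

**Theorem 4.2** *For the matrix $A$ in (10),*

1. *$\mathrm{SB}(A,A)-\mathrm{PB}(A,A)\ge K/4-32$, while $\omega(D)\le16$;*
2. *if $C=-\tau I$ with $\tau>0$, then $\mathrm{SB}(A,A,C)-\mathrm{PB}(A,A,C)\ge(1-\tau/4)\tau n-32$, while $\omega(D)\le\tau n+16$.*

*Proof:* The estimates of $\omega(D)$ follow from Corollary 3.5 and the subadditivity of $\omega$. The spectrum of $A$ is symmetric about zero, so Lemma 4.1 gives

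$$\mathrm{PB}(A,A,C)\le-\|A\|_F^2+\mathrm{LAP}(C)+32.\tag{11}$$

Represent a feasible pair $(M,Y)$ of SB by a random $X$ as in Lemma 2.2, and put $\Gamma=\mathbb E\|AX+XA\|_F^2$. Because $\mathbb EXX^T=\mathbb EX^TX=I$,

$$\mathbb Ef(X)=-\|A\|_F^2+\Gamma/2+C\bullet M.\tag{12}$$

Partition $X$ and $M$ into $2\times2$ blocks $X_{[ij]}$ and $M_{[ij]}$, and let $\mu_{ij}=s(M_{[ij]})$. Then $\sum_j\mu_{ij}=2$, and (3) gives $\mu_{ij}=\mathbb E\|X_{[ij]}\|_F^2$. We have $\Gamma=\sum_{i,j}\Gamma_{ij}$, where

$$\Gamma_{ij}=\mathbb E\|w_iJX_{[ij]}+w_jX_{[ij]}J\|_F^2.$$

The triangle inequality gives

$$\Gamma_{ij}\ge(w_i-w_j)^2\mu_{ij}.\tag{13}$$

The four entries of $w_iJM_{[ij]}+w_jM_{[ij]}J$ sum to $(w_i+w_j)\mu_{ij}\ge2\mu_{ij}$. The inequalities of Jensen and Cauchy-Schwarz therefore give

$$\Gamma_{ij}\ge\mu_{ij}^2.\tag{14}$$

Fix $i$. If the $\mu_{ij}$ with $j$ outside the class of $i$ sum to at least 1, then (13) yields $\sum_j\Gamma_{ij}\ge1/K^2\ge K/h$. Otherwise those with $j$ inside the class sum to at least 1. There are at most $2h/K$ of them, so (14) yields $\sum_j\Gamma_{ij}\ge K/(2h)$. Summing over $i$ gives $\Gamma\ge K/2$, and part 1 follows from (11) and (12).

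For part 2, the matrices $AM$ and $MA$ are nonnegative, and all singular values of $A$ are at least 1. Hence

$$\Gamma\ge\|AM+MA\|_F^2\ge\|AM\|_F^2+\|MA\|_F^2\ge2\|M\|_F^2.$$

Thus $\Gamma/2+C\bullet M\ge\sum_i(M_{ii}^2-\tau M_{ii})\ge-\tau^2n/4$. Since $\mathrm{LAP}(C)=-\tau n$, (11) and (12) complete the proof. □

With $K=\lfloor(n/2)^{1/3}\rfloor$, part 1 shows that $n^{1/3}$ cannot be replaced by a function of smaller order in (1) or in Theorem 3.4. Since $k<4K$, the linear dependence on $k$ cannot be improved either. Part 2, with $\tau$ small and $n\to\infty$, shows that the coefficient 1 of $\omega(D)$ is best possible.

The theorem also fails for each of the two usual strengthenings of SB [13, 14].

- If $Y$ is required to be entrywise nonnegative, the bound for the homogeneous problem given by (10) is at least 0. By (11), $\mathrm{PB}(A,A)\le-n+32$.
- Suppose instead that the entries of $Y$ representing $X_{ij}X_{il}$, $j\ne l$, are set to zero. For $A=\operatorname{Diag}(1,-1,\dots,1,-1)$ and $B=I\otimes J$ the objective is then identically zero. Lemma 4.1 gives $\mathrm{PB}(A,B)\le-n+8$.

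In both examples the spreads are bounded and the gain over PB is linear in $n$. Without such constraints, the gain on a random problem is a vanishing part of the gap.

**Corollary 4.3** *Let $A$ and $B$ be symmetric with zero diagonals, all entries above the diagonals being independent uniform random signs. With probability tending to one,*

$$\frac{\mathrm{HB}(A,B)-\mathrm{PB}(A,B)}{\mathrm{QAP}(A,B)-\mathrm{PB}(A,B)}=O(n^{-2/3}).$$

*Proof:* We use two standard facts [1, Section 2.1]. With probability tending to one, $\|A\|,\|B\|\le3\sqrt n$. Also, the empirical spectral distributions of $A/\sqrt n$ and $-B/\sqrt n$ converge in probability to the semicircle law of variance one.

By the first fact and (1), the numerator is $O(n^{4/3})$. Together the two facts give $\langle\lambda(A),\lambda(B)\rangle_-=-(1+o(1))n^2$, so Lemma 4.1 yields $\mathrm{PB}(A,B)\le-(1-o(1))n^2$.

For fixed $X\in\Pi$, $f(X)$ is twice a sum of $n(n-1)/2$ independent signs. By Hoeffding's inequality, $f(X)<-2n^{3/2}\sqrt{\log n}$ has probability at most $n^{-n}$. A union bound over $\Pi$ shows that the denominator is at least $(1-o(1))n^2$, with probability tending to one. □

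## 5 Conclusion

For homogeneous symmetric problems, the projected eigenvalue bound determines the basic semidefinite bound to within $O(n^{1/3})$ times the product of the spectral spreads, and this order is attained. The same estimate holds when the orthogonality and assignment constraints are convexified exactly. To gain an amount linear in $n$ on this scale, a convex relaxation must use a constraint that is neither valid on $\mathcal H$ nor implied by $\mathcal H$ together with $\operatorname{diag}(Y)=\mathbf{vec}(M)$. The sign and zero constraints on $Y$ are of this kind. The constants in Theorems 3.4 and 4.2 are far apart, and a much smaller constant for SB would be needed to make (1) useful at the sizes treated by branch-and-bound.
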